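# A short proof of the large-deviation bound for mirror descent in constrained stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a new proof of the theorem of Bayandina, Gasnikov, Gasnikova and Matsievsky on large deviations of stochastic mirror descent with a functional constraint. We measure the Bregman distance to the solution of a slightly relaxed problem and add a constant to it. The usual one-step estimate in expectation then becomes multiplicative, and Markov's inequality finishes the proof. The gradient noise is never isolated, and no martingale concentration inequality is used. The result is also stronger: the stochastic subgradients need only have bounded second moments, and the factor $81\ln(1/\sigma)$ in the iteration count becomes $16\ln(4/(3\sigma))$. The original theorem also quotes a statement about expectations from earlier work. We show that this statement is false as printed and prove a corrected form.

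**Keywords:** mirror descent, stochastic convex optimization, functional constraints, large deviations, multiplicative drift.

## 1. Introduction

Polyak [1] proposed solving constrained convex problems by switching between subgradients of the objective and of the constraint. Nemirovski and Yudin [2] developed the non-Euclidean version, based on mirror descent (MD). Stochastic variants were studied in [3–6]. The main result of [4], the second part of its Theorem 1, says that when the stochastic subgradients are bounded, $O(\varepsilon^{-2}\ln(1/\sigma))$ steps give an $\varepsilon$-solution with probability at least $1-\sigma$.

The proofs of such bounds known to us share one plan. They sum a pathwise inequality, separate the accumulated gradient noise, and estimate it by a martingale concentration inequality. Here we use only the *expected* progress of a single step, together with convexity, $1+t\le e^t$ and Markov's inequality.

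Two points in the printed statement of [4, Theorem 1] need correction. First, its iteration count tends to zero as $\sigma\to1$, so it cannot hold for every $\sigma$. We recover it for all $\sigma\le0.93$ and give a count valid for every $\sigma\in(0,1)$. Second, its first part, on expectations, is quoted from [3] and is false as printed. We therefore prove a corrected version of that part.

Section 2 describes the method and proves both stochastic results. Section 3 derives the deterministic primal-dual theorem of [4] from the same one-step estimate. Section 4 compares the argument with earlier work and gives the counterexamples. No proof below relies on the cited papers.

## 2. Mirror descent for constrained convex problems

Let $Q\subset\mathbb R^n$ be a compact convex set with more than one point, and let $f,g$ be convex functions on $Q$. Suppose that the problem
$$f(x)\to\min_{x\in Q,\ g(x)\le0} \tag{1}$$
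has a solution $x_*$, and put $f_*=f(x_*)$.

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Let $d$ be a differentiable prox-function on $Q$ that is 1-strongly convex in this norm. Put
$$V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ \ge\ \tfrac12\|y-x\|^2,$$
$$x^1=\arg\min_{x\in Q}d(x),\qquad R^2=V_{x^1}(x_*),\qquad \bar R^2=\max_{x,y\in Q}V_x(y)<\infty .$$

The oracle uses independent random variables $\xi^1,\xi^2,\dots$. For all $x\in Q$ we assume
$$E\,\nabla_xf(x,\xi^k)\in\partial f(x),\qquad E\,\nabla_xg(x,\xi^k)\in\partial g(x), \tag{2}$$
$$E\|\nabla_xf(x,\xi^k)\|_*^2\le M_f^2,\qquad E\|\nabla_xg(x,\xi^k)\|_*^2\le M_g^2. \tag{3}$$
In particular, $f$ and $g$ are Lipschitz on $Q$. For large deviations, [4] requires the bounds (3) without the expectation signs, which is a stronger assumption.

Given $\varepsilon_g>0$, set $\varepsilon_f=M_f\varepsilon_g/M_g$, $h_f=\varepsilon_g/(M_fM_g)$ and $h_g=\varepsilon_g/M_g^2$. The method is
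$$\boxed{\;x^{k+1}=\arg\min_{y\in Q}\big\{\langle v^k,y\rangle+V_{x^k}(y)\big\},\qquad v^k=\begin{cases}h_f\nabla_xf(x^k,\xi^k),&g(x^k)\le\varepsilon_g,\\ h_g\nabla_xg(x^k,\xi^k),&g(x^k)>\varepsilon_g.\end{cases}} \tag{4}$$
Let $I$ and $J$ be the sets of $k\in\{1,\dots,N\}$ at which the first and the second case occur, respectively. Put $N_I=|I|$ and $\bar x^N=N_I^{-1}\sum_{k\in I}x^k$. A run is successful if
$$N_I\ge1,\qquad f(\bar x^N)-f_*\le\varepsilon_f,\qquad g(\bar x^N)\le\varepsilon_g. \tag{5}$$

**Theorem 1.** *Under (2) and (3), for every $N\ge1$,*
$$P\big(\text{(5) fails}\big)\le\frac43\exp\left(-\frac{N\varepsilon_g^2}{16M_g^2\bar R^2}\right).$$
*Thus (5) holds with probability at least $1-\sigma$ once $N\ge16M_g^2\bar R^2\varepsilon_g^{-2}\ln\frac4{3\sigma}$. In particular, for $0<\sigma\le0.93$ it suffices to take, as in [4],*
$$N\ge\frac{81M_g^2\bar R^2}{\varepsilon_g^2}\ln\frac1\sigma. \tag{6}$$

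**Proof.** Put $a=\varepsilon_g/M_g$, so that $h_fM_f=h_gM_g=a$ and $h_f\varepsilon_f=h_g\varepsilon_g=a^2$. Write $E_k$ for expectation given $\xi^1,\dots,\xi^{k-1}$. These variables determine $x^1,\dots,x^k$. Define
$$r_k=\begin{cases}h_f\,(f(x^k)-f_*-\varepsilon_f),&k\in I,\\0,&k\in J,\end{cases}\qquad S_k=r_1+\dots+r_k,\qquad S_0=0.$$
If $S_N<0$, then $I$ is nonempty and (5) follows from the convexity of $f$ and $g$. So it suffices to bound $P(S_N\ge0)$.

*The standard MD step* (cf. [7]). Fix $u\in Q$. The optimality condition in (4) gives
$$\langle v^k,x^{k+1}-u\rangle\le\langle\nabla d(x^{k+1})-\nabla d(x^k),u-x^{k+1}\rangle=V_{x^k}(u)-V_{x^{k+1}}(u)-V_{x^k}(x^{k+1}).$$
Add the inequality $\langle v^k,x^k-x^{k+1}\rangle\le\frac12\|v^k\|_*^2+V_{x^k}(x^{k+1})$ and apply $E_k$. By (2) and (3),
$$E_kV_{x^{k+1}}(u)\le V_{x^k}(u)-p_k(u)+\frac{a^2}2,\qquad p_k(u)=\begin{cases}h_f\,(f(x^k)-f(u)),&k\in I,\\h_g\,(g(x^k)-g(u)),&k\in J.\end{cases} \tag{7}$$

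*The choice of $u$.* Let $u$ minimize $f$ on $\{x\in Q:g(x)\le\varepsilon_g/4\}$, and put
$$\gamma=\frac1{4\bar R^2},\qquad W_k=\frac34+\gamma V_{x^k}(u)\in\Big[\frac34,\,1\Big].$$
We claim that
$$p_k(u)\ge W_kr_k+\tfrac34a^2. \tag{8}$$
For $k\in J$ this holds because $g(x^k)-g(u)\ge\frac34\varepsilon_g$. For $k\in I$, the point $y=W_kx_*+(1-W_k)x^k$ satisfies $g(y)\le\varepsilon_g/4$. Hence
$$f(u)\le f(y)\le W_kf_*+(1-W_k)f(x^k).$$
This rearranges to $p_k(u)\ge W_k(r_k+a^2)$, which gives (8).

*Markov's inequality.* By (7), (8) and $W_k\le1$,
$$E_kW_{k+1}\le W_k\big(1-\gamma r_k-\gamma a^2/4\big)\le W_k\,e^{-\gamma r_k-\gamma a^2/4}. \tag{9}$$
Multiply by the bounded variable $e^{\gamma S_k}$, which is determined by $x^1,\dots,x^k$, and take expectations:
$$E\big[W_{k+1}e^{\gamma S_k}\big]\le e^{-\gamma a^2/4}\,E\big[W_ke^{\gamma S_{k-1}}\big].$$
Since $W_1\le1$ and $W_{N+1}\ge\frac34$, we conclude that
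$$\tfrac34\,P(S_N\ge0)\le E\big[W_{N+1}e^{\gamma S_N}\big]\le e^{-N\gamma a^2/4}.$$
This is the stated bound. Finally, $81\ln\frac1\sigma\ge16\ln\frac4{3\sigma}$ whenever $\sigma\le(3/4)^{16/65}=0.931\ldots$ □

Taking $u=x_*$ in (7) instead gives the corrected statement about expectations. Below, $N_If(\bar x^N)$ is read as $0$ when $N_I=0$.

**Theorem 1′.** *Assume (2) and (3), and let $N>N(\varepsilon_g):=2M_g^2R^2/\varepsilon_g^2$. Then*
$$P(N_I\ge1)\ge1-\frac{N(\varepsilon_g)}N,\qquad \frac{E[N_If(\bar x^N)]}{E[N_I]}-f_*\le\varepsilon_f,$$
*and $g(\bar x^N)\le\varepsilon_g$ whenever $N_I\ge1$. In particular, $P(N_I\ge1)\ge\frac12$ if $N\ge2N(\varepsilon_g)$.*

**Proof.** Write $V_k=V_{x^k}(x_*)$. Since $p_k(x_*)\ge r_k+a^2$, inequality (7) gives
$$E_kV_{k+1}\le V_k-r_k-a^2/2. \tag{10}$$
Let $\chi_k$ be the indicator of the event $\{1,\dots,k\}\subseteq J$, with $\chi_0=1$. Multiplying (10) by $\chi_k$ gives
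$$E[\chi_kV_{k+1}]\le E[\chi_{k-1}V_k]-\tfrac12a^2P(N_I=0).$$
Summing over $k$ proves the first inequality, and hence $E[N_I]>0$. Summing the expectations of (10) gives $ES_N\le R^2-Na^2/2<0$. The remaining claims follow by convexity. □

## 3. The primal-dual property

For completeness we also derive [4, Theorem 2]. The argument in this section is the usual one [4, 6].

Suppose that $g=\max_{1\le l\le m}g_l$ with each $g_l$ convex. The dual function of (1) is
$$\varphi(\lambda)=\inf_{x\in Q}\Big\{f(x)+\sum_{l=1}^m\lambda_lg_l(x)\Big\},\qquad\lambda\ge0.$$
Let the oracle be deterministic. At each $k\in J$, let it return a subgradient of a function $g_{l(k)}$ with $g_{l(k)}(x^k)=g(x^k)$. Define
$$\lambda_l^N=\frac{h_g}{h_fN_I}\,\big|\{k\in J:l(k)=l\}\big|.$$

**Theorem 2.** *Suppose that the returned subgradients have dual norms at most $M_f$ and $M_g$, respectively, and that $N>2M_g^2\bar R^2/\varepsilon_g^2$. Then*
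$$N_I\ge1,\qquad f(\bar x^N)-\varphi(\lambda^N)\le\varepsilon_f,\qquad g(\bar x^N)\le\varepsilon_g.$$

**Proof.** Inequality (7) now holds without $E_k$ and with $g_{l(k)}$ in place of $g$. Summing it gives $\sum_kp_k(u)\le\bar R^2+Na^2/2<Na^2$ for every $u\in Q$. Subtract $a^2$ from each summand, and use $h_gg_{l(k)}(x^k)>a^2$ for $k\in J$. This gives
$$h_f\sum_{k\in I}\big(f(x^k)-f(u)-\varepsilon_f\big)<h_g\sum_{k\in J}g_{l(k)}(u).$$
At $u=x_*$ the right side is nonpositive, so $I$ is nonempty. Divide by $h_fN_I$ and use convexity:
$$f(\bar x^N)-\varepsilon_f<f(u)+\sum_{l=1}^m\lambda^N_lg_l(u).$$
Now take the infimum over $u$. The bound on $g(\bar x^N)$ follows from convexity. □

## 4. Concluding remarks

Remarks 1 and 2 place the proof of Theorem 1 among earlier arguments.

**Remark 1.** After the MD step, the proof in [4] forms the noise martingale
$$\sum_k\langle E_kv^k-v^k,\;x^k-x_*\rangle.$$
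It bounds the increments, applies the Azuma–Hoeffding inequality, and solves a quadratic inequality in $\sqrt N$. The Azuma–Hoeffding inequality itself rests on Hoeffding's lemma, iterated conditioning and Markov's inequality. Of these ingredients we keep only the last two. The others are replaced by the convexity argument for (8) and by $1+t\le e^t$.

No exponential moment of the noise is estimated, which is why (3) suffices. The large-deviation results for switching methods in [4–6] and in the recent paper [8] assume bounded or light-tailed noise. Under moment assumptions alone, a logarithmic dependence on $1/\sigma$ is usually obtained by modifying the method, for example by clipping [9]. We have not found Theorem 1, under assumption (3), in the literature. The boundedness of $Q$ is essential to our proof, since it gives $W_k\le1$.

**Remark 2.** Passing from a multiplicative drift inequality such as (9) to an exponential bound is a classical device. It underlies Lyapunov conditions of Donsker–Varadhan type for Markov chains [10] and the multiplicative drift theorem with tail bounds [11]. Exponential bounds on hitting times of a bounded process, obtained without the Azuma–Hoeffding inequality, appear in [12].

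The obstacle to using this device for (4) is that $f(x^k)-f_*$ can be negative for $k\in I$, so multiplying it by $W_k\le1$ need not decrease it. This sign problem was noted in [3, §3]. There it is handled by comparison with $\min\{f(x):x\in Q,\ g(x)\le\varepsilon_g\}$, at the price of an additional error that the assumptions do not control. The step specific to the present proof is (8). Matching the relaxation $\varepsilon_g/4$ to the range of $W_k$ produces the required factor $W_k$ for either sign, with no additional error.

The next remark and the two examples show why the corrections to [4, Theorem 1] are necessary. All three use the Euclidean norm, $d(x)=\|x\|_2^2/2$ and $x^1=0$.

**Remark 3.** Condition (6) needs some restriction on $\sigma$. Take $Q=[0,1]$, $f=0$, $g(x)=1-x$, exact gradients, $M_f=M_g=1$ and $\varepsilon_g=0.9$. For $\sigma=0.99$, condition (6) allows $N=1$, but then $N_I=0$ surely. When $R=\bar R$, the calculation in [4] itself requires $\sigma\le e^{-2/9}\approx0.80$.

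The first part of [4, Theorem 1] asserts that (2), (3) and $N>N(\varepsilon_g)$ imply both $P(N_I\ge1)\ge\frac12$ and $Ef(\bar x^N)-f_*\le\varepsilon_f$. The calculation in [3, §3] to which it refers takes the random number $N_I$ outside an expectation. Both assertions can fail.

**Example 1.** Take
$$Q=[0,6/5]^2,\qquad f=0,\qquad g(x)=\tfrac65-\min\{x_1,x_2\},\qquad M_f=M_g=\varepsilon_g=1.$$
Then $x_*=(\frac65,\frac65)$ and $N(\varepsilon_g)=2.88$. Let $N=3$.

At $x\ne0$ the oracle for $g$ returns $-e_i$, where $i$ is the first index of a smallest coordinate of $x$. At $x=0$ it returns $-(t,t)$, where $t=\frac16$ with probability $\frac35$ and $t=1$ otherwise. Since $Et=\frac12$ and $2Et^2\le1$, conditions (2) and (3) hold.

If $t=\frac16$, the first three iterates are $(0,0)$, $(\frac16,\frac16)$ and $(\frac76,\frac16)$. At each of them $g\ge\frac{31}{30}>\varepsilon_g$. Hence $P(N_I\ge1)\le\frac25$. ∎

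**Example 2.** For $D\ge2$ take
$$Q=[-1,D]\times[0,D],\qquad f(x)=D-x_2,\qquad g(x)=1-x_1/D,\qquad\varepsilon_g=1.$$
Then $x_*=(D,D)$, $f_*=0$, $R^2=D^2$ and $\bar R^2\le2D^2$.

The oracle for $f$ returns $(\pm1,-1)$ with equally likely signs. The oracle for $g$ returns $(-D,0)$ with probability $D^{-2}$ and $0$ otherwise. Conditions (2) and (3) hold with $M_f=\sqrt2$ and $M_g=1$, so $\varepsilon_f=\sqrt2$.

Here $1\in I$ always, so $\bar x^N$ is always defined. With probability $\frac12$ we have $x^2=(-1,1)/\sqrt2$, where $g>1$. If all later oracle answers vanish, then $I=\{1\}$ and $f(\bar x^N)=D$. Since $f\ge0$ on $Q$,
$$Ef(\bar x^N)-f_*\ge\frac D2\,(1-D^{-2})^N\ge\frac D2\,4^{-N/D^2}.$$
For any fixed $C>0$ and $N=\lfloor CD^2\rfloor+1$, the right side tends to infinity with $D$. So the unweighted expectation bound fails even if $N(\varepsilon_g)$ is multiplied by an arbitrary constant and $R$ is replaced by $\bar R$. In particular, the weight $N_I$ cannot be removed from Theorem 1′. ∎
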